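# Unique solvability of a class of quasi-linear matrix equations from semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a linear map $\mathcal C$ on the real symmetric $n\times n$ matrices, $n\ge2$, we determine when the equation $SX+XS+\mathcal C(X)Y+Y\mathcal C(X)=D$ is uniquely solvable for all positive definite $Y$ and $S$. This equation defines the Alizadeh–Haeberly–Overton Newton step in a projection problem of solid mechanics. If $\mathcal C$ is self-adjoint and positive definite, the property holds exactly when $\mathcal C$ is isotropic. If such a map has relative anisotropy $\varepsilon>0$, the infimum of $\lambda_{\max}(YS)/\lambda_{\min}(YS)$ over the singular pairs is of order $\varepsilon^{-4}$, with constants depending only on $n$ and on the condition number of $\mathcal C$. The classification extends to convex quadratic semidefinite programs with linear constraints and several blocks.

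## 1. The problem

Our object of study is the matrix equation
$$
\mathcal J_{Y,S}(X)\equiv SX+XS+\mathcal C(X)Y+Y\mathcal C(X)=D, \tag{1.1}
$$
with unknown $X$ in the space $\mathbb S^n$ of real symmetric matrices, $n\ge2$. Here $\mathcal C:\mathbb S^n\to\mathbb S^n$ is linear, $D\in\mathbb S^n$, and $Y,S$ are positive definite.

Equation (1.1) arises in the interior point method of Padovani and Porcelli [7] for masonry-like materials. There $\mathcal C$ is an *elasticity tensor*, by which we mean a self-adjoint positive definite map. Given $\bar Y\in\mathbb S^n$ and $\mu>0$, Newton's method is applied to
$$
S=\mathcal C(Y+\bar Y),\qquad YS+SY=2\mu I,
$$
following Alizadeh, Haeberly and Overton (AHO) [1]. The step for $Y$ solves (1.1) with
$$
D=2\mu I-Y\mathcal C(Y+\bar Y)-\mathcal C(Y+\bar Y)Y. \tag{1.2}
$$

Porcelli and Simoncini [8] recognized (1.1) as a quasi-linear equation $AX+XA+\sum_i f_i(X)C_i=D$ with linear functions $f_i$. A single such term suffices when $\mathcal C$ is *isotropic*, that is, $\mathcal C(X)=\alpha X+\beta\operatorname{trace}(X)I$. Their closed form solution requires a certain scalar to be nonzero or, with several terms, a small matrix to be nonsingular. These quantities change with the iterate $(Y,S)$, and we ask for which materials they can never degenerate. We call $\mathcal C$ *regular* if $\mathcal J_{Y,S}$ is nonsingular for all $Y,S\succ0$.

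Earlier work on the existence of the AHO step restricts the pair $(Y,S)$ rather than the data. Todd, Toh and Tütüncü [10] gave an example of a linear semidefinite program in which the step is undefined. Shida, Shindoh and Kojima [9] proved that $YS+SY\succeq0$ is sufficient for monotone problems. Monteiro and Zanjácomo [6] showed that a fixed neighborhood of the central path is sufficient for linear semidefinite programs. Tunçel and Wolkowicz [11] strengthened both conditions, characterized solvability at a given pair, and showed that it is generic.

For the vector analogue of (1.1), in which $Y,S$ are positive diagonal matrices, the answer to our question is classical. The regular maps are the $P_0$-matrices [5], a class containing all positive definite matrices. We are not aware of a corresponding classification in the semidefinite setting, where the answer turns out to be very different.

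We first show, in sections 2 and 3, that $\mathcal C$ is regular if and only if
$$
\mathcal C(X)=\alpha X+\operatorname{trace}(HX)I \tag{1.3}
$$
for some $H\in\mathbb S^n$ and $\alpha\ge\operatorname{trace}(H_-)$, where $H_-\succeq0$ is the negative part of $H$. In particular, an elasticity tensor is regular if and only if it is isotropic. For every anisotropic elasticity tensor, every $\bar Y$ and every $\mu>0$, there are positive definite pairs at which no Newton step exists.

In section 4 we locate these pairs. For an elasticity tensor with relative anisotropy $\varepsilon$, they first appear when the eigenvalue ratio of $YS$ is of order $\varepsilon^{-4}$, for fixed $n$ and bounded condition number of $\mathcal C$. The lower bound comes with a convergent iteration for (1.1). In section 5 we allow linear constraints and several blocks. We prove that the AHO system of a convex quadratic semidefinite program is nonsingular at all positive definite pairs exactly when the constraint subspace, and the quadratic form on it, are orthogonally invariant.

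Our notation is as follows. We write $\langle U,X\rangle=\operatorname{trace}(UX)$ and $\mathcal L_A(X)=AX+XA$, and $\mathcal I$ is the identity map. For $A\succ0$, the self-adjoint map $\mathcal L_A^{-1}(X)=\int_0^\infty e^{-tA}Xe^{-tA}dt$ preserves positive definiteness. For both matrices and maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. If $M$ has positive eigenvalues, then $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$. Thus $\kappa(YS)=1$ on the central path, and $\kappa(YS)\le\kappa(Y)\kappa(S)$. A simple eigenvalue has algebraic multiplicity one, and a left eigenvector is an eigenvector of the adjoint.

The linear space of all maps (1.3), with $\alpha\in\mathbb R$ and $H\in\mathbb S^n$ unrestricted, is denoted by $\mathscr Q$. Its self-adjoint elements are the isotropic maps. The *relative anisotropy* of $\mathcal C\ne0$ is
$$
\varepsilon(\mathcal C)=\min_{\mathcal C_0\in\mathscr Q}\frac{\|\mathcal C-\mathcal C_0\|_F}{\|\mathcal C\|_F}\in[0,1].
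$$

## 2. The case of $\mathcal C\in\mathscr Q$

For the map (1.3), equation (1.1) reads
$$
AX+XA+2\operatorname{trace}(HX)Y=D,\qquad A=S+\alpha Y .
$$
This is the one-term equation of [8, section 2]. The next proposition finds the range of the scalar that governs its solvability.

**Proposition 2.1.** *The map (1.3) is regular if and only if $\alpha\ge\operatorname{trace}(H_-)$. In particular, an isotropic map is regular if and only if it is positive semidefinite.*

*Proof.* If $\alpha<0$, take $Y=I$ and $S=-\alpha I$. Then $A=0$, so $\mathcal J_{Y,S}$ has rank at most one and is singular.

Let $\alpha\ge0$, so that $A\succ0$, and set $T=2\mathcal L_A^{-1}(Y)$. Then
$$
\mathcal J_{Y,S}(X)=\mathcal L_A\big(X+\operatorname{trace}(HX)\,T\big), \tag{2.1}
$$
which is nonsingular if and only if $1+\operatorname{trace}(HT)\ne0$. Since $\mathcal L_A(I-\alpha T)=2S$, we have
$$
T\succ0,\qquad I-\alpha T\succ0. \tag{2.2}
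$$
Conversely, every $T$ satisfying (2.2) is obtained from $Y=T$, $S=I-\alpha T$, for which $A=I$.

The set (2.2) is open and convex, and has $0$ in its closure. Hence the affine function $1+\operatorname{trace}(HT)$ has no zero on it if and only if it is positive on it. By openness, this holds if and only if its infimum is nonnegative. For $\alpha>0$ the infimum is $1-\operatorname{trace}(H_-)/\alpha$. For $\alpha=0$ it is $1$ if $H_-=0$ and $-\infty$ otherwise. This proves the first claim.

For $H=\beta I$ the condition reads $\alpha\ge0$, $\alpha+n\beta\ge0$, and these two numbers are the eigenvalues of $\mathcal C$. $\square$

## 3. The anisotropic case. Existence of singular pairs

We now show that no map outside $\mathscr Q$ is regular. The idea is to make $Y$ and $S$ small on a subspace of dimension one or two, so that (1.1) reduces to an equation on that subspace. Two lemmas select the subspace. The first is in the spirit of the known descriptions of commuting maps; see [3].

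**Lemma 3.1.** *Let $\mathcal E:\mathbb S^n\to\mathbb S^n$ be linear. If $v^T\mathcal E(uu^T)w=0$ whenever $u$ and $v$ are orthogonal to $w$, then $\mathcal E\in\mathscr Q$.*

*Proof.* Let $u$ be a unit vector. By hypothesis every nonzero $w\perp u$ is an eigenvector of the symmetric matrix $\mathcal E(uu^T)$. Therefore
$$
\mathcal E(uu^T)=a(u)uu^T+b(u)I
$$
for some scalars $a(u),b(u)$.

Fix a plane in $\mathbb R^n$, with orthogonal projector $P$. For $X\in\mathbb S^n$ with range in this plane, let $\mathcal T(X)=P\mathcal E(X)P-\frac12\operatorname{trace}(P\mathcal E(X))P$. For each orthonormal basis $u,v$ of the plane,
$$
\mathcal T(uu^T)=\tfrac12a(u)(uu^T-vv^T),\qquad 
\mathcal T(P)=\tfrac12\big(a(u)-a(v)\big)(uu^T-vv^T).
$$
The matrix $\mathcal T(P)$ does not depend on the basis, while the direction of $uu^T-vv^T$ does. Hence $\mathcal T(P)=0$ and $a(u)=a(v)$, so that $\mathcal T(uu^T-vv^T)=a(u)(uu^T-vv^T)$.

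Every nonzero traceless symmetric matrix on the plane is thus an eigenvector of $\mathcal T$, which forces $a$ to be constant on the plane. The plane being arbitrary, $a$ equals a constant $\alpha$. Since the matrices $uu^T$ span $\mathbb S^n$, the matrix $\mathcal E(X)-\alpha X$ is a multiple of $I$ for every $X$. $\square$

For a subspace $\mathbb F\subset\mathbb R^n$, let $P_{\mathbb F}$ be its orthogonal projector and $\mathbb S(\mathbb F)$ the space of symmetric matrices with range in $\mathbb F$.

**Lemma 3.2.** *Let $\mathcal E\notin\mathscr Q$. There are a subspace $\mathbb F$ of dimension one or two, a unit vector $w\perp\mathbb F$ and a vector $y\in\mathbb F$ such that the map*
$$
\mathcal K(X)=y\,z(X)^T+z(X)\,y^T,\qquad z(X)=P_{\mathbb F}\,\mathcal E(X)w,
$$
*on $\mathbb S(\mathbb F)$ has a simple negative eigenvalue with a left eigenvector of nonzero trace.*

*Proof.* Suppose first that $\rho=u^T\mathcal E(uu^T)w\ne0$ for some orthonormal $u,w$. Take $\mathbb F=\operatorname{span}\{u\}$ and $y=-\rho u$. Then $\mathbb S(\mathbb F)$ is spanned by $uu^T$, and $\mathcal K(uu^T)=-2\rho^2uu^T$.

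Otherwise $x^T\mathcal E(xx^T)w=0$ for all $x\perp w$. By Lemma 3.1 there are then orthonormal $u,v,w$ with $v^T\mathcal E(uu^T)w\ne0$. Take $\mathbb F=\operatorname{span}\{u,v\}$ and use orthonormal coordinates on it.

The components $z_1,z_2$ of $z(xx^T)$ are quadratic forms in $x\in\mathbb F$, not both zero, and they satisfy $x_1z_1+x_2z_2=0$. Hence $z(xx^T)=(p^Tx)(-x_2,x_1)^T$ for some $p\ne0$. After rotating the coordinates we may assume $p=(\rho,0)^T$, and then $z(X)=\rho(-x_{12},x_{11})^T$ for $X=(x_{ij})$. The choice $y=\rho^{-1}(1,3)^T$ gives
$$
\mathcal K(X)=\begin{bmatrix}-2x_{12}&x_{11}-3x_{12}\\ x_{11}-3x_{12}&6x_{11}\end{bmatrix}.
$$
This map has eigenvalues $0,-1,-2$. The matrix $U$ defined by $\langle U,X\rangle=x_{11}-x_{12}$ is a left eigenvector for $-1$, and it has trace one. $\square$

**Theorem 3.3.** *For each $n\ge2$ there is a constant $K_n$ with the following property. If $\mathcal C\notin\mathscr Q$ is a linear map on $\mathbb S^n$ and $\varepsilon=\varepsilon(\mathcal C)$, then there are $Y,S\succ0$ such that*

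i) *$\kappa(Y)\le K_n\varepsilon^{-2}$ and $\kappa(S)\le K_n\varepsilon^{-2}$;*

ii) *the polynomial $t\mapsto\det\mathcal J_{tY,S}$ has a simple zero at $t=1$;*

iii) *$I$ is not in the range of $\mathcal J_{Y,S}$.*

*Proof.* A positive factor in $\mathcal C$ can be absorbed in $Y$, so we assume $\|\mathcal C\|_F=1$. Orthogonal projection onto $\mathscr Q$ gives $\mathcal C=\mathcal C_0+\varepsilon\mathcal E$, where the triple $(\mathcal C_0,\mathcal E,\varepsilon)$ belongs to the compact set
$$
\Omega=\{(\mathcal C_0,\mathcal E,\varepsilon):\ \mathcal C_0\in\mathscr Q,\ \|\mathcal C_0\|_F\le1,\ \mathcal E\in\mathscr Q^\perp,\ \|\mathcal E\|_F=1,\ 0\le\varepsilon\le1\}.
$$
We write $\mathcal C_0$ in the form (1.3); the coefficients $\alpha,H$ depend linearly on $\mathcal C_0$.

*Step 1: rescaling.* Fix a proper nonzero subspace $\mathbb F$, a matrix $\widehat Y\succ0$ and a scalar $\sigma>0$. Partition all matrices according to $\mathbb F\oplus\mathbb F^\perp$. For $\varepsilon>0$ set
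$$
R=\operatorname{diag}(I,\varepsilon^{-1}I),\qquad \widehat S=\operatorname{diag}(I,\sigma I),\qquad Y_1=R\widehat YR,\qquad S=R\widehat SR,
$$
and define
$$
\Delta(X)=\begin{bmatrix}X_{11}&\varepsilon X_{12}\\ \varepsilon X_{21}&X_{22}\end{bmatrix},\qquad
\Gamma(X)=R\,\Delta(X)R^{-1}=\begin{bmatrix}X_{11}&\varepsilon^2X_{12}\\ X_{21}&X_{22}\end{bmatrix}.
$$
The map $\widehat{\mathcal C}=\Delta^{-1}\mathcal C\Delta$ is given by
$$
\widehat{\mathcal C}(X)=\alpha X+\operatorname{trace}(H\Delta(X))I+
\begin{bmatrix}\varepsilon W_{11}&W_{12}\\ W_{21}&\varepsilon W_{22}\end{bmatrix},\qquad W=\mathcal E(\Delta(X)). \tag{3.1}
$$
We have $R^{-1}S\,\Delta(X)R^{-1}=\widehat S\,\Gamma(X)$ and $R^{-1}Y_1\,\mathcal C(\Delta(X))R^{-1}=\widehat Y\,\Gamma(\widehat{\mathcal C}(X))$. Adding transposes, we obtain
$$
R^{-1}\mathcal J_{tY_1,S}(\Delta(X))\,R^{-1}=(\mathcal B+t\,\mathcal G)(X), \tag{3.2}
$$
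where
$$
\mathcal B(X)=\begin{bmatrix}2X_{11}&(\sigma+\varepsilon^2)X_{12}\\ (\sigma+\varepsilon^2)X_{21}&2\sigma X_{22}\end{bmatrix},\qquad
\mathcal G(X)=\widehat Y\,\Gamma(\widehat{\mathcal C}(X))+\Gamma(\widehat{\mathcal C}(X))^T\,\widehat Y .
$$
The block formulas contain no negative power of $\varepsilon$. For fixed $(\mathbb F,\widehat Y,\sigma)$ they therefore define $\mathcal G\mathcal B^{-1}$ as a continuous function on all of $\Omega$, including $\varepsilon=0$.

We call $(\mathbb F,\widehat Y,\sigma)$ *admissible* at a point of $\Omega$ if $\mathcal G\mathcal B^{-1}$ has a simple negative eigenvalue $\lambda$ whose left eigenvector $\widehat U$ satisfies
$$
\operatorname{trace}(\widehat U_{11})+\varepsilon^2\operatorname{trace}(\widehat U_{22})\ne0 . \tag{3.3}
$$
Under small real perturbations a simple real eigenvalue remains simple and real, and its left eigenvector can be chosen continuously. Hence each choice is admissible on a relatively open subset of $\Omega$.

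*Step 2: every point of $\Omega$ has an admissible choice.* Take $\mathbb F,w,y$ from Lemma 3.2, applied to $\mathcal E$. For $\delta>0$ let
$$
\widehat Y=\begin{bmatrix}\delta I&yw^T\\ wy^T&(1+\|y\|^2/\delta)I\end{bmatrix}.
$$
This matrix is positive definite, because the Schur complement of its first block is $\succeq I$.

Let $\Pi$ be the orthogonal projector of $\mathbb S^n$ onto $\mathbb S(\mathbb F)$. For $X\in\mathbb S(\mathbb F)$ we have $\Delta(X)=X$, and (3.1) gives $\widehat{\mathcal C}(X)_{21}=\mathcal E(X)_{21}$. The leading block of $\widehat Y\,\Gamma(\widehat{\mathcal C}(X))$ is thus $\delta\,\widehat{\mathcal C}(X)_{11}+y\,z(X)^T$, so that
$$
\Pi\mathcal G=\mathcal K+2\delta\,\Pi\widehat{\mathcal C}\qquad\text{on }\mathbb S(\mathbb F).
$$
The map $\widehat{\mathcal C}$ does not depend on $\delta$. We may therefore fix $\delta$ so small that this compression has a simple negative eigenvalue $\lambda_0$, with a left eigenvector $U_0\in\mathbb S(\mathbb F)$ of nonzero trace.

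The map $\mathcal G$ does not depend on $\sigma$, and $\mathcal G\mathcal B^{-1}\to\frac12\mathcal G\Pi$ as $\sigma\to\infty$. With respect to $\mathbb S(\mathbb F)\oplus\mathbb S(\mathbb F)^\perp$ the limit is block triangular, and its second diagonal block is zero. It thus has the simple eigenvalue $\lambda_0/2$, with left eigenvector $U_0$. It follows that $(\mathbb F,\widehat Y,\sigma)$ is admissible for all large $\sigma$.

*Step 3: conclusion.* By compactness there is a finite list of choices, depending only on $n$, such that one of them is admissible at each point of $\Omega$. Let $K_n$ be the largest of the numbers $\kappa(\widehat Y),\kappa(\widehat S)$ in this list.

Take a choice from the list that is admissible at the triple of $\mathcal C$, and set $Y=-Y_1/\lambda$. Since $\kappa(R)=\varepsilon^{-1}$, property (i) holds. By (3.2), $\det\mathcal J_{tY,S}$ is a nonzero constant times $\det(\mathcal I-t\lambda^{-1}\mathcal G\mathcal B^{-1})$, which gives (ii).

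Finally, let $U=R^{-1}\widehat UR^{-1}$. For all $X$,
$$
\langle U,\mathcal J_{Y,S}(\Delta(X))\rangle=\langle\widehat U,(\mathcal I-\lambda^{-1}\mathcal G\mathcal B^{-1})\mathcal B(X)\rangle=0,
$$
so $U$ is orthogonal to the range of $\mathcal J_{Y,S}$. Since $\langle U,I\rangle$ equals the left-hand side of (3.3), property (iii) follows. $\square$

Proposition 2.1 and Theorem 3.3 together give the classification.

**Theorem 3.4.** *A linear map $\mathcal C$ on $\mathbb S^n$, $n\ge2$, is regular if and only if $\mathcal C(X)=\alpha X+\operatorname{trace}(HX)I$ for some $H\in\mathbb S^n$ and $\alpha\ge\operatorname{trace}(H_-)$. An elasticity tensor is regular if and only if it is isotropic.*

By Theorem 3.3(ii) the determinant changes sign, so the singular pairs of an anisotropic tensor disconnect the set of positive definite pairs. Property (iii) shows that the special right-hand side (1.2) does not restore solvability.

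**Corollary 3.5.** *Let $\mathcal C$ be an anisotropic elasticity tensor, and let $Y,S$ be as in Theorem 3.3.*

i) *For every $\bar Y$ and every $\mu>0$, equation (1.1)–(1.2) at the pair $(tY,tS)$ has no solution, except for at most two values of $t>0$.*

ii) *For $\bar Y=\mathcal C^{-1}(S)-Y$ the pair $(Y,S)$ is feasible, and (1.1)–(1.2) has no solution, except for at most one value of $\mu$.*

*Proof.* Let $U$ be orthogonal to the range of $\mathcal J_{Y,S}$, with $\operatorname{trace}(U)\ne0$. Since $\mathcal J_{tY,tS}=t\mathcal J_{Y,S}$, solvability at $(tY,tS)$ requires
$$
2\mu\operatorname{trace}(U)-t\,\langle U,\mathcal L_Y\mathcal C(\bar Y)\rangle-t^2\langle U,\mathcal L_Y\mathcal C(Y)\rangle=0 .
$$
The left-hand side is a nonzero polynomial in $t$ of degree at most two, and it has degree one in $\mu$. $\square$

## 4. The anisotropic case. Distance from the central path

We measure how close the singular pairs come to the central path by
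$$
\kappa_*(\mathcal C)=\inf\{\kappa(YS):\ Y,S\succ0,\ \mathcal J_{Y,S}\text{ is singular}\}.
$$
Theorem 3.3 gives $\kappa_*(\mathcal C)\le K_n^2\varepsilon^{-4}$. A matching lower bound cannot be based on $\kappa(Y)$ and $\kappa(S)$, which are unbounded even when $YS=\mu I$. The following estimate involves only the product.

**Lemma 4.1.** *Let $Y,S\succ0$ and $\kappa=\kappa(YS)$. Then*
$$
\|Y(S+Y)^{-1}\|\le\frac{\kappa^{1/4}+3}{4},\qquad
\|\mathcal L_{S+Y}^{-1}\mathcal L_Y\|\le\frac{\kappa^{1/4}+3}{2\sqrt2}.
$$

*Proof.* Let $\phi(t)=(t+1/t)/2$ and $\tau=\phi(\kappa^{1/4})$, so that $\phi(\kappa^{1/2})=2\tau^2-1$. We use two classical facts. The first is the Kantorovich inequality in the form
$$
\|Pv\|\,\|v\|\le\phi(\kappa(P)^{1/2})\,v^TPv\qquad(P\succ0);
$$
see, e.g., [2, Lemma 2.2]. The second is the real two-sided form of Buzano's inequality [4],
$$
\tfrac12\|e\|^2\big(g^Th-\|g\|\|h\|\big)\le(g^Te)(h^Te)\le\tfrac12\|e\|^2\big(g^Th+\|g\|\|h\|\big), \tag{4.1}
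$$
which follows from the extreme eigenvalues of $gh^T+hg^T$.

Let $\|x\|=1$, $p=Sx$ and $q=Yx$. With $P=S^{1/2}YS^{1/2}$, $u=S^{1/2}x$ and $v=S^{-1/2}x$, we have
$$
p^Tq=u^TPv,\qquad u^Tv=1,\qquad \|u\|^2=p^Tx,\qquad v^TPv=q^Tx .
$$
The lower bound in (4.1) and the Kantorovich inequality give
$$
p^Tq=(u^TPv)(u^Tv)\ge\tfrac12\|u\|^2\big(v^TPv-\|Pv\|\|v\|\big)\ge-(\tau^2-1)(p^Tx)(q^Tx).
$$
If $p^Tq\ge0$, then $\|q\|\le\|p+q\|$. Otherwise write $p^Tq=-c\,\|p\|\|q\|$ with $c>0$. The upper bound in (4.1) yields $2c\le(\tau^2-1)(1-c)$, that is, $c\le(\tau^2-1)/(\tau^2+1)$. Hence
$$
\|p+q\|\ge\sqrt{1-c^2}\,\|q\|\ge\|q\|/\phi(\tau).
$$
In both cases $\|Yx\|\le\phi(\tau)\|(S+Y)x\|$. Applying twice the bound $\phi(t)\le(t+1)/2$ for $t\ge1$, we get $\phi(\tau)\le(\kappa^{1/4}+3)/4$. This is the first claim.

Let $A=S+Y$ and $X\in\mathbb S^n$. Since $\operatorname{trace}(AXAX)\ge0$, we have $\|\mathcal L_A(X)\|_F^2\ge2\|AX\|_F^2$. Therefore
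$$
\|\mathcal L_Y(X)\|_F\le2\|YA^{-1}\|\,\|AX\|_F\le\sqrt2\,\|YA^{-1}\|\,\|\mathcal L_A(X)\|_F .
$$
This bounds the norm of $\mathcal L_Y\mathcal L_A^{-1}$, whose adjoint is $\mathcal L_A^{-1}\mathcal L_Y$. $\square$

Now split $\mathcal C=\mathcal C_0+\mathcal E$, where $\mathcal C_0(X)=\alpha X+\beta\operatorname{trace}(X)I$ is positive definite. As in section 2, let $A=S+\alpha Y$ and $T=2\mathcal L_A^{-1}(Y)$. Moving $\mathcal E$ to the right-hand side of (1.1) and using the closed form of [8, section 2] gives the iteration
$$
M^{(k)}=\mathcal L_A^{-1}\big(D-\mathcal L_Y\mathcal E(X^{(k)})\big),\qquad
X^{(k+1)}=M^{(k)}-\frac{\beta\operatorname{trace}(M^{(k)})}{1+\beta\operatorname{trace}(T)}\,T . \tag{4.2}
$$
Each step requires one Lyapunov solve, always with the same matrix $A$.

**Theorem 4.2.** *Let $\mathcal C=\mathcal C_0+\mathcal E$ be as above, with $\alpha>0$, $\alpha+n\beta>0$ and $\mathcal E$ linear. Set $\omega=(1+\sqrt n)/\alpha$ if $\beta>0$, and $\omega=1/(\alpha+n\beta)$ if $\beta\le0$. If $Y,S\succ0$ satisfy*
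$$
\theta\equiv\frac{\omega\|\mathcal E\|}{2\sqrt2}\Big(\kappa(YS)^{1/4}+3\Big)<1,
$$
*then (1.1) has a unique solution $X^\star$. For any $X^{(0)}$, the iterates (4.2) satisfy $\|X^{(k+1)}-X^\star\|_F\le\theta\|X^{(k)}-X^\star\|_F$.*

*Proof.* Let $\mathcal J_0=\mathcal L_S+\mathcal L_Y\mathcal C_0$, which is nonsingular by Proposition 2.1. By (2.1), $\mathcal J_0^{-1}=\mathcal N\mathcal L_A^{-1}$, where $\mathcal N$ is the map $M^{(k)}\mapsto X^{(k+1)}$ in (4.2). It satisfies
$$
\|\mathcal N\|\le1+\frac{|\beta|\sqrt n\,\|T\|_F}{1+\beta\operatorname{trace}(T)} .
$$
By (2.2), $\|T\|_F\le\operatorname{trace}(T)\le n/\alpha$ and $\|T\|_F\le\sqrt n/\alpha$. Thus $\|\mathcal N\|\le1+\sqrt n$ for $\beta>0$, and $\|\mathcal N\|\le\alpha/(\alpha+n\beta)$ for $\beta\le0$. In both cases $\|\mathcal N\|\le\alpha\omega$.

Lemma 4.1, applied to $\alpha Y$ and $S$, now gives $\|\mathcal J_0^{-1}\mathcal L_Y\mathcal E\|\le\theta$. Both claims follow, because $\mathcal J_{Y,S}=\mathcal J_0(\mathcal I+\mathcal J_0^{-1}\mathcal L_Y\mathcal E)$ and each step of (4.2) applies $-\mathcal J_0^{-1}\mathcal L_Y\mathcal E$ to the error. $\square$

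**Theorem 4.3.** *Let $\mathcal C$ be an anisotropic elasticity tensor on $\mathbb S^n$, $n\ge2$. With $\varepsilon=\varepsilon(\mathcal C)$ and $\ell=n(n+1)/2$,*
$$
\Big(2\sqrt\ell\,(1+\sqrt n)\,\kappa(\mathcal C)\Big)^{-4}\,\varepsilon^{-4}\ \le\ \kappa_*(\mathcal C)\ \le\ K_n^2\,\varepsilon^{-4}.
$$

*Proof.* Only the lower bound remains to be shown. With respect to $\mathbb S^n=\mathbb RI\oplus I^\perp$, write
$$
\mathcal C=\begin{bmatrix}\eta&g^T\\ g&\mathcal C'\end{bmatrix},\qquad 
\mathcal C_0=\begin{bmatrix}\eta&0\\0&\alpha\mathcal I\end{bmatrix},
$$
where $\alpha$ is the mean of the eigenvalues of $\mathcal C'$. The map $\mathcal C_0$ is isotropic, with $\alpha+n\beta=\eta$. Both $\alpha$ and $\eta$ are at least $\lambda_{\min}(\mathcal C)$, so $\omega\le(1+\sqrt n)/\lambda_{\min}(\mathcal C)$.

The space $\mathscr Q$ consists of the maps whose second block row is a multiple of $[\,0\ \ \mathcal I\,]$. Hence $\varepsilon^2\|\mathcal C\|_F^2=\|g\|^2+\|\mathcal C'-\alpha\mathcal I\|_F^2$, and $\mathcal E=\mathcal C-\mathcal C_0$ satisfies
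$$
\|\mathcal E\|\le\|\mathcal E\|_F\le\sqrt2\,\varepsilon\|\mathcal C\|_F\le\sqrt{2\ell}\,\varepsilon\,\lambda_{\max}(\mathcal C).
$$
At a singular pair, Theorem 4.2 and $\kappa(YS)\ge1$ give $1\le\theta\le\sqrt2\,\omega\|\mathcal E\|\,\kappa(YS)^{1/4}$. Inserting the bounds on $\omega$ and $\|\mathcal E\|$ completes the proof. $\square$

The constant $K_n$ comes from a compactness argument and is not explicit. For a specific material, both bounds can be written down.

**Example 4.4.** Let $n=3$, $m=(1,1,0)^T/\sqrt2$ and $\gamma>0$. Consider the transversely isotropic tensor
$$
\mathcal C(X)=X+\gamma\,(m^TXm)\,mm^T,
$$
and, for $\xi\ge1$, the positive definite pair
$$
Y=\begin{bmatrix}1&-\xi&0\\-\xi&2\xi^2&0\\0&0&1\end{bmatrix},\qquad
S=\begin{bmatrix}1&\xi&0\\ \xi&2\xi^2&0\\0&0&1\end{bmatrix}.
$$
Equation (1.1) becomes $AX+XA+f(X)C=D$, with $A=\operatorname{diag}(2,4\xi^2,2)$, $f(X)=m^TXm$ and $C=\gamma\mathcal L_Y(mm^T)$. It is singular exactly when
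$$
1+f(\mathcal L_A^{-1}(C))=1-\frac\gamma4\Big(\frac\xi2-2+\frac1{4\xi}+\frac{2\xi}{2\xi^2+1}\Big)
$$
vanishes. This expression is positive at $\xi=1$ and negative at $\xi=4+8/\gamma$, so it has a zero in between.

The leading $2\times2$ block of $YS$ has trace $4\xi^4-2\xi^2+1$ and determinant $\xi^4$, and its eigenvalues lie on either side of $1$. Thus $\kappa(YS)<16\xi^4$. For the lower bound we apply Theorem 4.2 with $\mathcal C_0=(1+\gamma/2)\mathcal I$ and $\|\mathcal E\|=\gamma/2$. Altogether,
$$
\frac{4\sqrt2}{\gamma}+2\sqrt2-3\ \le\ \kappa_*(\mathcal C)^{1/4}\ \le\ \frac{16}{\gamma}+8 .
$$

## 5. Considerations on the constrained case

Let $\mathbb V$ be the space of block diagonal symmetric matrices with blocks of orders $n_1,\dots,n_r\ge1$. Let $\mathbb O$ be the group of orthogonal matrices with the same block structure, acting on $\mathbb V$ by $X\mapsto QXQ^T$. Given a subspace $\mathbb L\subseteq\mathbb V$, matrices $B,Y_0\in\mathbb V$ and a self-adjoint positive semidefinite map $\mathcal C$ on $\mathbb V$, consider
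$$
\min\ \tfrac12\langle Y,\mathcal C(Y)\rangle+\langle B,Y\rangle\qquad\text{s.t.}\quad Y\in Y_0+\mathbb L,\quad Y\succeq0 .
$$
At a positive definite pair $Y,S\in\mathbb V$, the AHO steps $X,Z\in\mathbb V$ for $Y,S$ solve a square linear system. Its homogeneous form is
$$
X\in\mathbb L,\qquad Z-\mathcal C(X)\in\mathbb L^\perp,\qquad \mathcal L_S(X)+\mathcal L_Y(Z)=0 . \tag{5.1}
$$

**Theorem 5.1.** *System (5.1) has only the zero solution for all positive definite $Y,S\in\mathbb V$ if and only if both the subspace $\mathbb L$ and the quadratic form $\langle X,\mathcal C(X)\rangle$ on $\mathbb L$ are invariant under $\mathbb O$.*

*Proof.* Let $\Pi_{\mathbb L}$ be the orthogonal projector onto $\mathbb L$, and set
$$
\mathcal C_{\mathbb L}=\Pi_{\mathbb L}\mathcal C|_{\mathbb L},\qquad 
\mathcal P=\mathcal I-(\mathcal I+\mathcal C_{\mathbb L})^{-1}\Pi_{\mathbb L}.
$$
The map $\mathcal P$ is self-adjoint and positive semidefinite. The first two conditions in (5.1) hold exactly when
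$$
X=V-\mathcal P(V),\qquad Z=\mathcal P(V),\qquad\text{where }V=X+Z.
$$
The map $\mathcal I-\mathcal P$ has range $\mathbb L$ and determines $\mathcal C_{\mathbb L}$. The stated invariance is therefore equivalent to $\mathcal P$ commuting with the action of $\mathbb O$.

Assume this invariance, and let $X,Z$ solve (5.1). After a change of basis in $\mathbb O$, we may take $V$ diagonal. Every diagonal sign matrix fixes $V$, hence also $Z=\mathcal P(V)$. Thus $Z$ and $X$ are diagonal. The diagonal of the last equation in (5.1) reads $s_{kk}x_{kk}+y_{kk}z_{kk}=0$. It follows that $x_{kk}z_{kk}\le0$, with equality only if both factors vanish. Since $\langle X,Z\rangle=\langle X,\mathcal C(X)\rangle\ge0$, we conclude that $X=Z=0$.

Conversely, assume that (5.1) is always nonsingular. At the pair $(Y+S,S)$, its last equation reads $\mathcal L_S(V)+\mathcal L_Y\mathcal P(V)=0$. Hence
$$
\det(\mathcal I+\mathcal L_S^{-1}\mathcal L_Y\mathcal P)>0\qquad\text{for all }Y,S\succ0, \tag{5.2}
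$$
because this determinant never vanishes and tends to $1$ as $Y\to0$. The map $\mathcal L_S^{-1}\mathcal L_Y$ is block diagonal, with blocks $\mathcal M_k=\mathcal L_{S_k}^{-1}\mathcal L_{Y_k}$. Let $\mathcal P_{ij}:\mathbb S^{n_j}\to\mathbb S^{n_i}$ be the blocks of $\mathcal P$.

Fix $i$ with $n_i\ge2$. Letting $Y_k\to0$ for $k\ne i$ in (5.2) gives $\det(\mathcal I+\mathcal M_i\mathcal P_{ii})\ge0$ for all $Y_i,S_i\succ0$. By Theorem 3.3(ii), $\mathcal P_{ii}$ has the form (1.3). Being self-adjoint, it is isotropic.

Next take $j\ne i$, a unit vector $v\in\mathbb R^{n_j}$ and $W=vv^T$. For $Y_j=tI$ and $S_j=I-(1-t)W$, the map $\mathcal M_j$ tends to $\langle W,\cdot\rangle W$ as $t\to0$. Let also $Y_k\to0$ for $k\ne i,j$. Set $G=\mathcal P_{ij}(W)$ and $\rho=\langle W,\mathcal P_{jj}(W)\rangle\ge0$. Taking a Schur complement in the limit of (5.2) gives
$$
(1+\rho)\,\det\Big(\mathcal I+\mathcal M_i\Big(\mathcal P_{ii}-\frac{\langle G,\cdot\rangle G}{1+\rho}\Big)\Big)\ge0
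\qquad\text{for all }Y_i,S_i\succ0 .
$$
Applying Theorem 3.3(ii) again, we find that $\langle G,\cdot\rangle G$ is isotropic. This map has rank at most one, while the traceless matrices in $\mathbb S^{n_i}$ form a space of dimension at least two. It must therefore vanish on that space, so $G$ is a multiple of $I$.

The matrices $vv^T$ span $\mathbb S^{n_j}$, so the range of $\mathcal P_{ij}$ lies in $\mathbb RI$. This is trivially true also when $n_i=1$. Since $\mathcal P_{ij}$ is the adjoint of $\mathcal P_{ji}$, it also vanishes on traceless matrices. We have shown that
$$
\mathcal P(V)_i=\alpha_iV_i+\sum_{j=1}^r\beta_{ij}\operatorname{trace}(V_j)\,I,\qquad i=1,\dots,r,
$$
for some scalars $\alpha_i,\beta_{ij}$. Such a map commutes with the action of $\mathbb O$. $\square$

When all blocks have order one, $\mathbb O$ acts trivially, and we recover the familiar nonsingularity of the Newton system in linear and convex quadratic programming. For a single block very few problems remain.

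**Corollary 5.2.** *Consider a linear semidefinite program on $\mathbb S^n$, $n\ge2$, with linearly independent constraint matrices $A_1,\dots,A_p$, where $1\le p<n(n+1)/2$. Its AHO system is nonsingular at all positive definite pairs if and only if the $A_k$ span either $\mathbb RI$ or the space of traceless matrices.*

*Proof.* Here $\mathcal C=0$, and $\mathcal P$ is the orthogonal projector onto the span of the $A_k$. By the proof of Theorem 5.1, the system is always nonsingular if and only if $\mathcal P$ is isotropic. Apart from $0$ and $\mathcal I$, the only isotropic projectors are those onto $\mathbb RI$ and $I^\perp$. $\square$

The two exceptions are the primal and dual formulations of an extreme eigenvalue problem. Every other set of constraints covered by the corollary has singular pairs. Each such pair is strictly feasible for a suitable right-hand side and cost matrix.

## 6. Conclusions

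We have determined all linear maps for which the quasi-linear equation (1.1) is uniquely solvable at every positive definite pair. Among elasticity tensors these are the isotropic ones, and among convex quadratic semidefinite programs the criterion is orthogonal invariance. For fixed $n$ and bounded $\kappa(\mathcal C)$, the singular pairs of an elasticity tensor with anisotropy $\varepsilon$ first appear at $\kappa(YS)$ of order $\varepsilon^{-4}$.

These results concern the equation over all positive definite pairs, and they do not assert that a given implementation will meet a singular one. The best constants in Theorem 4.3 remain to be found.
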